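# Retraining Cannot Repair Linear Graph Filters Under the Probabilistic Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—A model that is deployed on an erroneous graph is usually also trained on it. We ask how much of the damage this training can undo when edges are deleted and added at random. On a regular graph with two well separated classes, a linear graph filter recovers the labels from arbitrarily weak features. We prove that any positive error rates destroy this ability on large tree-like regular graphs of sufficiently high degree. The label variance explained by the best adjacency filter tends to zero with the feature quality, uniformly in the filter order, even if the coefficients are fitted to all the labels. A nonlinear graph convolutional network of logarithmic depth loses only an amount proportional to the error rates. The reason is that the errors make the spectrum of the labels absolutely continuous with respect to the spectrum of white noise. We also treat the augmented normalized adjacency matrix, and we show that on every bounded-degree graph the errors limit the gain of a filter to a polynomial in its order.

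**Index Terms**—Graph signal processing, graph neural network, probabilistic error model, retraining, spectral measure

## I. INTRODUCTION

A graph convolutional network (GCN) alternates polynomial filters in a graph shift operator (GSO) with pointwise nonlinearities. Linear models such as the simple GCN [4] drop the hidden nonlinearities, often at little cost. When the graph has been estimated, the GSO contains errors and the coefficients are learned in their presence.

Wang, Ollila and Vorobyov [1] studied this situation under the error model of [3]. They bounded the distance between a filter on the true graph and a filter with newly learned coefficients on the perturbed graph. Their bound grows with the filter order and counts the change of coefficients as a further error. Training, however, chooses the new coefficients in order to compensate. This raises the question of how much the best coefficients can recover, at any order.

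The stability bounds in [2], [5]–[7] keep the coefficients fixed, so they do not answer it. In [5], nonlinearities are credited with reconciling stability and selectivity. Other work finds them dispensable. Linear spectral networks are universal on a fixed graph under nondegeneracy conditions [8], and nonlinear one-hop aggregation gains little when features are weak [9]. In sparse random graphs, localized eigenvectors are known to overtake the informative one, and non-backtracking walks avoid this problem [10], [11]. That fact concerns the leading eigenvectors. It leaves open whether a sufficiently selective filter could pass the labels and reject the rest. The eigenvalue distribution of sparse random graphs is studied in [12]–[16], but our question also involves the spectrum of the label signal, which depends on correlations at all distances.

In this paper, we show that on high-degree tree-like regular graphs no set of frequencies, however irregular, separates the labels from white noise (Theorem 1). For the normalized GSO this holds above frequency $-1/2$. It yields a limit on retraining that holds at every order (Corollary 1). Theorem 2 gives a weaker limit on arbitrary bounded-degree graphs, and Theorem 3 shows that a nonlinear GCN escapes both. The proofs use the tree recursion of [17] and Lloyd's exchange of complex potentials for Cauchy potentials [18]. Lemma 3 is a lower bound in the spirit of Wegner [19], for disorder that has no density. The estimator in Theorem 3 is the classical one of [10], [20].

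**Notation:** $\mathbb H$ is the open upper half-plane and $\omega$ is the standard Cauchy law. We view $\mathbb R\cup\{\infty\}$ as a circle on which an arc $I$ has length $|I|=\omega(I)$. The image of a measure $\rho$ under a map $T$ is $T_*\rho$, and $\ll$ denotes absolute continuity. Positive constants $c,C$ may change from line to line.

## II. PRELIMINARIES

Consider undirected, unweighted graphs on $N\to\infty$ nodes, with adjacency matrix $A$, degrees at most $d$, and labels $y\in\{\pm1\}^N$. We assume that the labelled graphs converge locally, that is, the frequency of every finite labelled neighbourhood converges. This always holds along a subsequence. We write $n=d-1$.

### A. Probabilistic Graph Error Model

Independently, each edge is deleted with probability $\epsilon_1\in(0,1)$ and each non-edge is added with probability $\epsilon_2=\eta/N$, where $\eta>0$. The Cora experiments in [1] have $\eta<2.5$. Let $\hat A$ and $\hat D$ be the perturbed adjacency and degree matrices. The two GSOs of [1] are
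$$\hat S=M^{-1/2}(\hat A+\kappa I)M^{-1/2},\qquad M=I+\kappa\hat D,\qquad \kappa\in\{0,1\}.$$
For the adjacency matrix ($\kappa=0$), put $\Lambda=\mathbb R$. For the augmented normalized adjacency matrix ($\kappa=1$), put $\Lambda=(-\tfrac12,1]$.

### B. Graph Filters and Networks

A filter of order $K$ is $h(\hat S)=\sum_{k=0}^Kh_k\hat S^k$. A GCN composes layers $X\mapsto\sigma(XH_0+\hat SXH_1)$ and ends with a linear readout. The input feature is $x=\sqrt\gamma\,y+w$, where $w$ is standard white Gaussian noise.

Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $\hat S$. The *noise spectrum* $N^{-1}\sum_i\delta_{\lambda_i}$ and the *label spectrum* $N^{-1}\sum_i\langle u_i,y\rangle^2\delta_{\lambda_i}$ converge in probability, with all moments, to probability measures $\mu$ and $\nu$ (Appendix A).

We allow the most generous retraining, in which $h$ is fitted to all labels. The explained variance $1-\min_h\|y-h(\hat S)x\|^2/N$ converges in probability to
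$$R_K(\gamma)=\sup_{\deg h\le K}\frac{\gamma\left(\int h\,d\nu\right)^2}{\int h^2d\mu+\gamma\int h^2d\nu}.\tag{1}$$
Indeed, the normalized Gram matrix of $x,\dots,\hat S^Kx$ tends to the moment matrix of $\mu+\gamma\nu$. This matrix is nonsingular, because finite tree components give $\mu$ infinite support.

## III. MAIN RESULTS

We call the sequence *tree-like regular* if its graphs are $d$-regular and have $o(N)$ cycles of each fixed length. We call the labels *balanced* if $\sum_vy_v=o(N)$.

**Theorem 1.** There is an absolute constant $d_0$ with the following property. Let the graphs be tree-like regular with $d\ge d_0$, and let $0<\epsilon_1\le\frac12$ and $0<\eta\le d$. Then every balanced labelling satisfies $\nu\ll\mu$ on $\Lambda$.

*Proof.* See Appendices A–D.

Without errors, $\nu$ can be a point mass far outside the support of $\mu$. Theorem 1 says that arbitrarily small error rates leave no trace of this separation inside $\Lambda$. Write $\varphi=d\nu/d\mu$ on $\Lambda$.

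**Corollary 1.** Under the assumptions of Theorem 1,
$$\sup_KR_K(\gamma)\le\nu(\mathbb R\setminus\Lambda)+\int_\Lambda\frac{\gamma\varphi}{1+\gamma\varphi}\,d\nu,$$
and the integral tends to zero as $\gamma\to0$.

*Proof.* By Cauchy–Schwarz in $L^2(\mu+\gamma\nu)$, the ratio in (1) is at most $\int\frac{d(\gamma\nu)}{d(\mu+\gamma\nu)}\,d\nu$. The limit follows by dominated convergence. ∎

### A. Case 1: Adjacency Matrix as GSO

Here $\Lambda=\mathbb R$, so
$$\lim_{\gamma\to0}\ \sup_KR_K(\gamma)=0 .$$
There is no restriction on the size of the coefficients, the number of passbands or the training algorithm.

### B. Case 2: Augmented Normalized Adjacency Matrix as GSO

Here the limit is at most $\nu([-1,-\frac12])$, the label energy at strongly heterophilous frequencies. The whole low-pass range is covered.

### C. Arbitrary Graphs

On an exact graph with an isolated label frequency, the gain of a filter can grow exponentially in $K$. Errors rule this out on every bounded-degree graph.

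**Theorem 2.** Take any bounded-degree sequence, any labels, $\epsilon_1\in(0,1)$ and $\eta>0$. For every $\tau>0$ there is $C$ such that, for all $K\ge1$ and $\gamma>0$,
$$R_K(\gamma)\le\nu(\mathbb R\setminus\Lambda)+\tau+C\gamma K^C.$$

*Proof.* See Appendix B.

### D. The Stability of a Nonlinear GCN

The perturbed graph still contains the information that the filters lose.

**Theorem 3.** Let the graphs be tree-like regular with $d\ge3$, and let $\epsilon_1\le\frac12$. Let the labels be balanced and satisfy $Ay=\lambda_0y$ with $\lambda_0>2\sqrt n$. Let $\theta$ be the larger root of $\theta^2-\lambda_0\theta+n=0$, and suppose
$$q:=\frac{(1-\epsilon_1)d+\eta}{(1-\epsilon_1)^2\theta^2}<1.$$
For each $r\geq1$ and either GSO, there is a GCN with $\sigma(t)=t^2$, constant width, $O(r)$ layers and inputs $x,\mathbf 1,M^{1/2}\mathbf 1$ whose limiting explained variance $R$ satisfies
$$\frac1R\le1+\frac{C(\epsilon_1+\eta)}{(1-q)^2}+\frac{Cq^r}{\gamma}.$$
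Here $C$ depends only on $d$ and $\lambda_0$. Wider ReLU networks of the same depth come arbitrarily close to this value of $R$.

*Proof.* See Appendix E.

Appending the two extra inputs to the linear predictor would not help it, since they are asymptotically orthogonal to $y$ and to every $\hat S^kx$.

## IV. AN EXAMPLE

Take a regular version of the planted partition used in [1]. The two classes have equal size, the graph is tree-like, and each node has $d-1$ neighbours in its own class and one in the other. Then $\lambda_0=d-2$. For large $d$ and small positive error rates, the adjacency GSO gives the following values as $\gamma\to0$.

| Graph | Model | Explained variance |
|---|---|---|
| exact | filter of order $O(\log(1/\gamma))$ | tends to $1$ |
| perturbed | best retrained filter of any order | tends to $0$ |
| perturbed | GCN of depth $O(\log(1/\gamma))$ | $1-O(\epsilon_1+\eta)$ |

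The first row follows from Appendix E with $\epsilon_1=\eta=0$, where the estimator is a polynomial in $A$. For the normalized GSO, the second row is at most $\nu([-1,-\frac12])$. This tends to zero with the error rates, because the moments of $\nu$ tend to those of a point mass at $(d-1)/(d+1)$.

## V. CONCLUSION AND DISCUSSION

Each fixed filter responds continuously to the error rates. Nevertheless, the ability of the class of all filters to exploit weak features disappears at any positive rates, while a nonlinear GCN keeps it.

The results have four limits. They concern the mean square error of the linear output, and make no claim about its accuracy after thresholding or softmax. The order is arbitrary but stays fixed as $N\to\infty$; some restriction is needed, since order $N-1$ can interpolate the labels. The constant $d_0$ is large and not optimized. Finally, Corollary 1 gives no rate, so the effect may require very weak features and very large graphs. We do not know whether Theorem 1 holds for all bounded-degree graphs.

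## APPENDIX A: REDUCTION TO THE RETAINED EDGES

**Local limit.** The perturbed graph converges locally to the following rooted graph. Take the labelled limit of the true graph, delete edges with probability $\epsilon_1$, and keep the component of the root $o$. We call it a *block*. Give each of its vertices a Poisson$(\eta)$ number of added edges, each leading to an independent copy of the whole construction.

Two random roots see independent copies, and the degrees have bounded moments of every order. Hence node averages of local quantities of polynomial growth converge in probability. Since $\mathbf 1^T\hat A^k\mathbf 1\le\sum_v\hat D_{vv}^k$, the limiting $k$th moments of both spectra are at most $(Ck)^k$. By Carleman's criterion they determine $\mu$ and $\nu$.

**Messages.** Fix $z\in\mathbb H$ with $\delta=\operatorname{Im}z$. On a tree, restrict $\hat A+\kappa I-zM$ to the side of $u$ of an edge $uv$. The *message* $\xi_{u\to v}$ is the $(u,u)$ entry of the inverse. The operators involved are almost surely essentially self-adjoint [13, Sec. 1.2]. The Schur complement formula gives
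$$\xi_{v\to v'}=-\Big(\zeta+\sum_{u\sim v,\ u\ne v'}(\kappa z+\xi_{u\to v})\Big)^{-1},\qquad\zeta=(1+\kappa)z-\kappa.\tag{2}$$
As a function of one incoming message, this is $\beta_s(\xi)=-1/(s+\xi)$. We call $s$ the *side sum*.

**Shadows.** For a random $X$ with $\operatorname{Im}X\ge0$, its *shadow* is $X^*=\operatorname{Re}X+Y\operatorname{Im}X$, where $Y\sim\omega$ is independent. The Poisson formula gives three facts.

- (S1) Bounded analytic functions that are continuous up to the real line have the same mean at $X$ and $X^*$. In particular, the values $\mathbb Ee^{itX}$, $t\ge0$, determine the law of $X^*$.
- (S2) In law, taking shadows commutes with independent sums and with $X\mapsto-1/X$.
- (S3) Along any sequence, $X$ and $X^*$ lose the same mass to infinity.

For the rest of this appendix, assume the setting of Theorem 1. The labels form an invariant, centred process on the $d$-regular tree, independent of the errors. Let $\rho$ and $\rho_a$ be the shadow laws of messages along retained and added edges. A law on the closed upper half-plane is *admissible* if its shadow law is $\rho_a$.

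Give the added edges independent messages from an admissible law, and let $V_v$ be their sum at $v$. With $B$ the adjacency operator of the retained edges, define
$$L=B+\kappa I-zM-V,\qquad\Gamma=\delta M+\operatorname{Im}V,\qquad\tilde y=M^{1/2}y.$$
Let $G=L^{-1}$ on $\ell^2$. The operator $L$ also acts on equivariant random fields, with norm $(\mathbb E|\psi_o|^2)^{1/2}$. There $B$ is self-adjoint by the mass transport principle [21], so $\|L^{-1}\|\le1/\delta$. Let $\psi=L^{-1}\tilde y$ in this space. Write $m_\mu(z)=\int(\lambda-z)^{-1}d\mu$, and similarly $m_\nu$.

**Lemma 1.** For every admissible law, $m_\mu=\mathbb EM_oG_{oo}$ and $m_\nu=\mathbb E\tilde y_o\psi_o$, and retained messages have shadow law $\rho$. The value $\mathbb EM_oG_{oo}$ remains independent of the law if we condition on finitely many edges being retained, or set one retained message equal to $i$.

*Proof.* Replace $L$ by $L-z'$. For $\operatorname{Im}z'>d$, expand its inverse in powers of $B$. Each term is a bounded analytic function of finitely many added messages, so by (S1) its mean does not depend on the admissible law. Analytic continuation carries this to $z'=0$. The same argument applies to the moments of a retained message. These determine its shadow law, because the message is bounded.

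It remains to verify the two formulas for the true law. The first is the Schur complement formula. For the second, take the retained edges of the finite graph and attach independent limiting branches in place of the added edges. Consider the expected spectral measure of $y/\sqrt N$, extended by zero. Its moments tend to those of $\nu$, since in the local limit a walk ending in another block meets an independent centred label. Its Stieltjes transform is $N^{-1}\mathbb E\tilde y^TL_N^{-1}\tilde y$, where $L_N$ is the finite version of $L$. This tends to $\mathbb E\tilde y_o\psi_o$ by the same expansion and Vitali's theorem. ∎

Taking imaginary parts gives
$$\operatorname{Im}m_\mu=\mathbb EM_o\sum_v\Gamma_v|G_{ov}|^2,\qquad\operatorname{Im}m_\nu=\mathbb E\,\Gamma_o|\psi_o|^2.\tag{3}$$

## APPENDIX B: FINITE TREES AND PROOF OF THEOREM 2

A given tree with $k$ vertices occurs as a component, or behind an added edge, with probability at least $c^k$. It suffices that its vertices lose all true edges and receive prescribed added edges.

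Let $\Lambda^\circ=\Lambda\setminus\{0\}$ if $\kappa=0$, and $\Lambda^\circ=\Lambda\setminus\{0,\frac12,1\}$ if $\kappa=1$. The removed points are eigenvalues of paths with at most three vertices, so they are atoms of $\mu$.

**Lemma 2.** At $z=\lambda\in\Lambda^\circ$, the sums of terms $\kappa\lambda+\xi$, with each $\xi$ a finite message of a finite tree, are dense in $\mathbb R$.

*Proof.* A closed additive semigroup containing numbers of both signs is a group. If it also has an accumulation point, it is $\mathbb R$.

A leaf contributes $t_0=\kappa\lambda-1/\zeta\ne0$. A star with $k$ leaves contributes $t_k=\kappa\lambda-1/(\zeta+kt_0)$, and these values accumulate at $\kappa\lambda$. It remains to find both signs. If $\kappa=0$, then $t_kt_0<0$ for large $k$.

If $\kappa=1$, then $t_0=(1-\lambda)(1+2\lambda)/(1-2\lambda)$. So $t_kt_0<0$ for large $k$ when $\lambda\in(-\frac12,0)\cup(\frac12,1)$. For $\lambda\in(0,\frac12)$, take $t_k\in(0,1)$ and a positive multiple $t$ of it with $0<\zeta+t<1/\lambda$. A vertex carrying these stars contributes $\lambda-1/(\zeta+t)<0$. ∎

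The products $\beta_{s_1}\beta_{s_2}\beta_{s_3}$ with real $s_j$ are dense in $\mathbb G=PSL_2(\mathbb R)$. Indeed, up to a fixed factor, they are products of upper, lower and upper unipotent matrices, which give every matrix with nonzero lower-left entry.

By compactness of the circle, there are $\ell_0>0$ and finitely many nonempty open subsets of $\mathbb G$ with two properties.

- (E1) If $|I|\le\ell_0$, one of the sets consists of maps $T$ with $|T^{-1}I|\ge e|I|$.
- (E2) If $|I|\ge\ell_0$, then for each half of a fixed bisection of the circle, one of the sets maps that half into $I$.

*Proof of Theorem 2.* Fix a point of $\Lambda^\circ$. By Lemma 2, each of these open sets contains the map produced by a three-vertex path decorated with finite trees. The same decorations work for all nearby $\lambda$.

Pull an arc of length $\ell$ back by (E1) until (E2) applies to the message of a leaf. This shows that the arc contains the message of a tree with $O(\log(2/\ell))$ vertices. Choose the arc around $-\zeta$ and attach the tree to a new root. The resolvent at this root has modulus at least $c/\ell$, so the new tree has an eigenvalue within $C\ell$ of $\lambda$. Hence, on every compact interval $J\subset\Lambda^\circ$,
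$$\mu([\lambda-\ell,\lambda+\ell])\ge c\,\ell^C\qquad(\lambda\in J,\ 0<\ell\le1).$$

By Markov's derivative inequality, a polynomial of degree $K$ has $|h|\ge\frac12\max_J|h|$ on a subinterval of length $c/K^2$. Therefore $\max_Jh^2\le CK^C\int h^2d\mu$. The same bound holds at the removed atoms.

Let $J'$ consist of these atoms and finitely many such intervals, with $\nu(\Lambda\setminus J')\le\tau$. Then
$$\Big|\int h\,d\nu\Big|\le\Big(CK^C\!\int h^2d\mu\Big)^{1/2}+\Big(\nu(\mathbb R\setminus J')\!\int h^2d\nu\Big)^{1/2}.$$
Cauchy–Schwarz and (1) finish the proof. ∎

## APPENDIX C: ADDED EDGES ACT AS ABSORBERS

Assume the setting of Theorem 1 and fix $\lambda\in\Lambda^\circ$. A *half-disc* is a set $\{z\in\mathbb H:|z-\lambda|<c\}$. Unless called absolute, constants may depend on $\lambda,d,\epsilon_1,\eta$, but not on $z$.

**A counting estimate.** Let $X_0$ be $\zeta$ plus the terms of (2) that come from added edges. Let $X_1,\dots,X_d$ be independent. Each is $0$ with probability $\epsilon_1$, and otherwise is $\kappa z$ plus a retained message. Put $\Sigma_k=X_0+\dots+X_k$.

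A retained message has the law of $-1/\Sigma_n$, and an added message has the shadow law of $-1/\Sigma_{n+1}$. A side sum along a retained path has the law of $\Sigma_{n-1}+\kappa z$.

Take $z_j\to\lambda$ and any admissible laws. Pass to a subsequence along which the added message, and jointly all subset sums of the $X_i$, converge in law on the Riemann sphere. In the limit, let $a$ and $a'$ be the masses at infinity of $X_1$ and of an added message. Put
$$\pi_k=\mathbb P(\Sigma_k\text{ is finite and none of }X_1,\dots,X_k\text{ lies in }\mathbb H).$$
If $\Sigma_k=0$, no summand lies in $\mathbb H$. Hence $a\le\pi_n$, and $a'\le\pi_{n+1}$ by (S3).

Unless $X_1$ and $X_2$ are both infinite, one of them can be removed from a finite sum to leave a finite sum. Thus
$$\pi_k\le2(1-a)\pi_{k-1}+a^2.$$
Since $a^2\le a\pi_n$ and $a\le1-\epsilon_1<1$, we get $\pi_n\le2\pi_{n-1}$ and $\pi_{n+1}\le3\pi_n$. Consequently, for large $d$ and an absolute $c_0>0$,
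$$\pi_{n-1}\le\frac4n\ \Longrightarrow\ \mathbb P(\Sigma_k\text{ is finite})\ge\Big(1-\frac8n\Big)^ne^{-24\eta/n}\ge c_0\quad(k\le n).\tag{4}$$

**Lemma 3.** On some half-disc, $\rho_a\ge c\,\omega$.

*Proof.* It suffices to obtain a uniform bound along a subsequence of any $z_j\to\lambda$. Use the true messages. If $\mathbb P(\Sigma_{n-1}\text{ is finite})\le4/n$ in the limit, then (4) gives a contradiction for large $d$. By (S3) and $\epsilon_1\le\frac12$, there is therefore $s_0$ such that, for large $j$,
$$b:=(1-\epsilon_1)\,n\,\mathbb P(|s^*|\le s_0)\ge2,$$
where $s$ is a side sum. By (S2), $\rho$ solves (2) with every term replaced by an independent real shadow. We work with this real recursion and prove that the nondecreasing function
$$f(t)=\sup_{|I|\ge e^{-t}}\log\frac{|I|}{\rho(I)},\qquad t\ge0,$$
is uniformly bounded.

*Step 1: a linear bound.* Consider a retained path of three vertices with one or two retained children at its end. Delete their other true edges and decorate them as in Lemma 2. For every nonempty open $O\subset\mathbb G$ and large $j$, this gives
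$$\rho\ge\int_OT_*\rho\ \mathfrak m_1(dT),\qquad\rho\ge\int_OT_*(\rho*\rho)\ \mathfrak m_2(dT),\tag{5}$$
where both measures have mass at least $c(O)>0$. Only finitely many sets $O$ will be used. One half of the circle has $\rho$-mass at least $\frac12$, so (E2) gives $\rho(I)\ge c$ for $|I|\ge\ell_0$. With (E1), we obtain
$$f(t+1)\le f(t)+C.\tag{6}$$

*Step 2: combining two scales.* Divide the circle into $\lfloor e^t\rfloor$ equal arcs. Let $\rho_t$ be the average of the conditional laws of $\rho$ on them. Then $\rho\ge e^{-f(t)}\rho_t$, and $\rho_t(I)\ge|I|/3$ whenever $|I|\ge6e^{-t}$. Let $\ell(T)$ be the hyperbolic distance from $i$ to $Ti$.

Suppose $\rho\ge\int T_*\rho_t\,\mathfrak m(dT)$, where $\mathfrak m$ has mass $\mathfrak a$ and is carried by maps with $t'-t\le\ell(T)\le u$. We claim that
$$f(t')\le f(u)+\log(1/\mathfrak a)+C.\tag{7}$$

By (6), we may assume $t'\ge u+C$. Up to rotations of the circle, $T$ is multiplication by $e^{-\ell(T)}$. Hence there is an arc $J$ of length comparable to $e^{-\ell(T)}$ such that
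$$T_*\rho_t(I)\ge c|I|/|J|\qquad\text{for }I\subset J,\ |I|\ge Ce^{-t'}.$$
Shorten $J$ by a constant factor. Finitely many relatively compact open sets $O$ suffice to move every short arc into $[-1,1]$, and they have bounded distortion. By the first part of (5), we may thus assume $J\subset[-1,1]$, at the cost of constants.

Let $I\subset[-1,1]$ have length $Ce^{-t'}$. The points $\xi$ with $I-\xi\subset J$ form an interval in $[-2,2]$ of length at least $c|J|$. Its $\rho$-mass is at least $c|J|e^{-f(u+C)}$. Therefore
$$(\rho*\rho)(I)\ge c\,\mathfrak a\,e^{-f(u+C)}|I|.$$
The second part of (5) transfers this bound to $\rho$, on all arcs of length a constant multiple of $e^{-t'}$. Subdividing longer arcs and using (6) proves (7).

*Step 3: branching restores mass.* Suppose $f(t)\le r\log2$. Run the recursion on the $n$-ary tree of depth $r$, with independent samples of $\rho$ at the leaves. Call an edge *open* if it is retained and its side sum has modulus at most $s_0$. This has probability $b/n$. Along a fixed path, the edge states and side sums are independent from step to step, and independent of the leaf value.

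Mark a leaf of value $\xi$ with probability $b^{-r}(d\rho_t/d\rho)(\xi)$. For a leaf $v$, let $Z_v$ count the other marked leaves whose paths are open below their first vertex off the path to $v$. This count does not depend on the value or mark of $v$. Conditioning one edge to be open multiplies the mean contribution from its level by at most $n/b$. So
$$\mathbb E[Z_v\mid\text{the path to }v\text{ is open}]\le\sum_{k=1}^r\frac nb\,n\,b^{r-k}b^{-r}\le n^2.$$

The sum of $1/(1+Z_v)$ over marked leaves with open paths is at most one. Let $T_r=\beta_{s_1}\cdots\beta_{s_r}$ be the map along a path. Since $n^r(b/n)^rb^{-r}=1$, it follows that
$$\rho\ge\mathbb E\Big[\frac{(T_r)_*\rho_t}{1+Z_v}\ \Big|\ \text{the path to }v\text{ is open}\Big].\tag{8}$$
By Cauchy–Schwarz, an event of conditional probability $P$ contributes mass at least $P^2/(1+n^2)$ to (8).

*Step 4: iteration.* Along an open path, $\ell(T_r)$ changes by at most a constant $L_0$ per step. By (6), choose $\vartheta>0$ with $f(\vartheta r)\le r\log2$ for large $r$.

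For large $t'$, stop at the first $r$ with $\ell(T_r)+\vartheta r\ge t'$. This $r$ lies between $t'/(L_0+\vartheta)$ and $t'/\vartheta+1$, so one value has probability at least $c/t'$. At the stopping time, $\ell(T_r)\le(1-c)t'+C$. Now (7) and (8), with $t=\vartheta r$, give
$$f(t')\le f((1-c)t'+C)+2\log t'+C.$$
Iterating yields $f(t)\le C\log^2(2+t)$.

Finally, for any $t$, take $r=1+\lceil f(t)/\log2\rceil$ and use all of (8). Then (7), with $t'=t$ and $u=L_0r$, gives
$$f(t)\le f(L_0r)+C\le C\log^2(2+f(t))+C.$$
Thus $f$ is bounded and $\rho\ge c\omega$.

With probability bounded below, the far end of an added edge has exactly one further edge, which is retained, and a bounded side sum. Such a map $\beta_s$ has bounded distortion, so $\rho_a\ge c\omega$. ∎

Since $\omega$ is the shadow law of $i$, Lemma 3 provides the following admissible law, which we use from now on. With a fixed probability $c$, an added message equals $i$ and is called an *absorber*. Otherwise it is real. The number $k_v$ of absorbers at $v$ is Poisson with mean $p=\eta c$, and $\Gamma_v\ge k_v$.

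**Lemma 4.** On some half-disc there is a fixed compact $\mathcal Q_0\subset\mathbb H$ with $\mathbb P(s\notin\mathcal Q_0)\le n^{-4}/8$, where $s$ is a side sum.

*Proof.* Again we take a subsequential limit along an arbitrary $z_j\to\lambda$. Let $\alpha=\mathbb P(X_1\in\mathbb H)$. A vertex whose only child is an absorber shows that $\alpha>0$.

If exactly one of $X_1,\dots,X_n$ lies in $\mathbb H$ and the remaining sum is finite, then $\Sigma_n\in\mathbb H$. Hence $\alpha\ge\frac12n\alpha\pi_{n-1}$, that is, $\pi_{n-1}\le2/n$. By (4),
$$\alpha\ge\tfrac12(c_0-\pi_n)\ge c_0/4.$$
Thus $\pi_k\le(1-c_0/4)^k$, and
$$\mathbb P(\Sigma_{n-1}\notin\mathbb H)\le\pi_{n-1}+na+\eta a'\le3d(1-c_0/4)^{n-1}.$$
This is smaller than $n^{-4}/8$ for $d\ge d_0$. So one compact set works for all large $j$ in the subsequence. No sequence $z_j\to\lambda$ can therefore violate the bound for an exhausting family of compact sets. ∎

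## APPENDIX D: PROOF OF THEOREM 1

Let $z$ lie in the half-disc $U$ of Lemma 4. If $s,s'\in\mathcal Q_0$, then $\beta_s\beta_{s'}$ maps the closed upper half-plane into a fixed compact set $\mathcal Q\subset\mathbb H$. We take $i\in\mathcal Q$.

Call a retained edge *good* if both of its messages lie in $\mathcal Q$. If four consecutive interior vertices of a retained path have side sums in $\mathcal Q_0$, their middle edge is good.

Let $\mathcal C$ be the cluster of $o$ formed by retained edges that are not good. Put $\tau=n^{-4}/2$. A given retained path with $4r+1$ edges has no good edge with probability at most $\tau^r$. Hence $\mathcal C$ is finite almost surely.

**Lemma 5.** On $U$, $\ \operatorname{Im}m_\nu\le C\big(1+\mathbb E[\,|\mathcal C|\,M_o\operatorname{Im}G_{oo}]\big)$.

*Proof.* Let a superscript $+$ denote the insertion of one absorber at $o$. The Poisson identity $\mathbb E[k_oF]=p\,\mathbb E[F^+]$ and (3) give $\mathbb E|\psi_o^+|^2\le\operatorname{Im}m_\nu/p$. Moreover,
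$$\psi_o=\psi_o^+-G_{oo}\big((i+\kappa z)\psi_o^++\tilde y_o^+-\tilde y_o\big).$$
For $L-z'$ with $\operatorname{Im}z'>d$, this is the resolvent identity for absolutely convergent series. It extends to $z'=0$ because both sides are analytic with values in $L^1$. At an endpoint of a good edge, $|G_{oo}|\le C$. Therefore
$$\mathbb E\big[|\psi_o|^2;\ o\text{ meets a good edge}\big]\le C(1+\operatorname{Im}m_\nu).\tag{9}$$

Let $u=G(\tilde y\mathbf 1_{\mathcal C})$ and $W=\operatorname{Im}\sum_{\mathcal C}\tilde y_vu_v=\sum_v\Gamma_v|u_v|^2$. Since $\operatorname{Im}G$ is positive semidefinite,
$$W\le|\mathcal C|\sum_{v\in\mathcal C}M_v\operatorname{Im}G_{vv}.$$

Each retained edge $vv'$ leaving $\mathcal C$, with $v\in\mathcal C$, is good. It satisfies $u_{v'}=-\xi_{v'\to v}u_v$, and the branch behind it contributes $|u_v|^2\operatorname{Im}\xi_{v'\to v}$ to $W$. These branches are disjoint, so $\sum_{vv'}(|u_v|^2+|u_{v'}|^2)\le CW$.

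On $\mathcal C$ we have $\tilde y=\bar L\bar u=L\psi$, and $\bar L=L+2i\Gamma$. Summation by parts gives
$$\sum_{\mathcal C}\tilde y_v\psi_v=\sum_{\mathcal C}\bar u_v\tilde y_v+2i\sum_{\mathcal C}\Gamma_v\bar u_v\psi_v+\sum_{vv'}(\bar u_{v'}\psi_v-\bar u_v\psi_{v'}).$$
The first term on the right has imaginary part $-W\le0$. Hence
$$\operatorname{Im}\sum_{\mathcal C}\tilde y_v\psi_v\le CW^{1/2}\Big(\sum_{\mathcal C}\Gamma_v|\psi_v|^2+\sum_{vv'}\big(|\psi_v|^2+|\psi_{v'}|^2\big)\Big)^{1/2}.$$
Divide by $|\mathcal C|$ and take expectations. By mass transport, a cluster average has the same mean as the value at $o$. Cauchy–Schwarz, (3) and (9) give
$$\operatorname{Im}m_\nu\le C\big(\mathbb E[\,|\mathcal C|M_o\operatorname{Im}G_{oo}]\big)^{1/2}(1+\operatorname{Im}m_\nu)^{1/2},$$
which proves the lemma. ∎

The cluster depends on $z$, so its exponential tail does not yet give a bound between measures. We obtain one by approximating its contribution with harmonic functions of $z$.

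**Harmonic approximation.** Fix a path $o=v_0,\dots,v_{4r+1}$ and condition on its being retained. Split $v_1,\dots,v_{4r}$ into $r$ consecutive groups of four. Call a group *unsafe* if one of its side sums lies outside $\mathcal Q_0$. Enlarge this event with an independent coin so that its probability is exactly $\tau$.

Let $\Phi_r(\xi)$ be the value of $M_o\operatorname{Im}G_{oo}$ when the message from $v_{4r+1}$ is set to $\xi$. Write $G(\xi)$ for the corresponding resolvent. Let $\xi_\star$ be the actual message, and let $\mathcal U_r$ be the event that all $r$ groups are unsafe. Define
$$P_r=\mathbb E\Phi_r(\xi_\star),\qquad P_r'=\mathbb E\Phi_r(i),\qquad\chi_r=\mathbb EM_o|G_{ov_{4r}}(i)|^2,$$
$$F_r=\mathbb E[\Phi_r(\xi_\star);\mathcal U_r],\qquad F_r'=\mathbb E[\Phi_r(i);\mathcal U_r].$$
By Lemma 1, $P_r$ and $P_r'$ may be computed with the true messages. They are therefore harmonic in $z$.

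Put $\varpi=((1-\epsilon_1)n)^4$, so that $\varpi\tau\le\frac12$. Counting the vertices of $\mathcal C$ by distance in Lemma 5 gives
$$\operatorname{Im}m_\nu\le C\Big(1+\operatorname{Im}m_\mu+\sum_{r\ge0}\varpi^rF_r\Big).\tag{10}$$
Also, $F_r\le\tau^r/\delta$ and $F_r\le P_r\le2^{4r+1}\operatorname{Im}m_\mu$.

With $v=v_{4r}$, the rank-one identities are
$$G_{oo}(\xi)-G_{oo}(\xi')=(\xi-\xi')G_{ov}(\xi)G_{ov}(\xi'),$$
$$G_{ov}(\xi)=G_{ov}(\xi')\big(1+(\xi-\xi')G_{vv}(\xi)\big).$$
Since $|G_{vv}(\xi)|\le1/\operatorname{Im}\xi$, on any fixed compact subset of $\mathbb H$ they give
$$c|G_{ov}(i)|\le|G_{ov}(\xi)|\le C|G_{ov}(i)|,\qquad|\Phi_r(\xi)-\Phi_r(i)|\le CM_o|G_{ov}(i)|^2.\tag{11}$$

Inserting an absorber at $v$ has the effect of replacing $\xi_\star$ by $\xi_\star+i+\kappa z$. The event $\xi_\star\in\mathcal Q$ has probability at least $c$ and is independent of $M_o$ and $G_{ov}(i)$. So (3), the Poisson identity and (11) yield
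$$\sum_{r\ge0}\varpi^r\chi_r\le C\operatorname{Im}m_\mu.\tag{12}$$

Suppose that group $j$ is the last safe group among the first $r$. The message it sends towards $o$ lies in $\mathcal Q$, whatever enters it from behind. By (11), changing this message within $\mathcal Q$ changes the value at the root by at most $CM_o|G_{ov_{4(j-1)}}(i)|^2$. This bound is independent of the later groups, which are all unsafe with probability $\tau^{r-j}$. Summing over $j$, we obtain
$$|(P_r-P_r')-(F_r-F_r')|\le E_r,\qquad|(P_r'-P_{r-1}')-(F_r'-\tau F_{r-1}')|\le E_r,$$
where $E_r=C\sum_{j=1}^r\tau^{r-j}\chi_{j-1}$ and the second bound is for $r\geq1$.

The function
$$H_r=P_r-P_r'+\tau^rP_0'+\sum_{j=1}^r\tau^{r-j}(P_j'-P_{j-1}')$$
is harmonic. Since $F_0'=P_0'$, telescoping gives $|H_r-F_r|\le E_r+\sum_{j\le r}\tau^{r-j}E_j$. By (12) and $\varpi\tau\le\frac12$,
$$\sum_{r\ge0}\varpi^r|H_r-F_r|\le C_1\operatorname{Im}m_\mu.\tag{13}$$

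**Passage to the boundary.** By (13) and $F_r\le\tau^r/\delta$, the series $\sum_r\varpi^rH_r$ converges absolutely, with locally bounded partial sums. Thus
$$\Pi_k=C_1\operatorname{Im}m_\mu+\sum_{r>k}\varpi^rH_r$$
is harmonic on $U$ and tends to $C_1\operatorname{Im}m_\mu$ as $k\to\infty$. By (13), $\Pi_k\ge\sum_{r>k}\varpi^rF_r\ge0$. So (10) gives
$$\operatorname{Im}m_\nu\le C+C(k)\operatorname{Im}m_\mu+C\,\Pi_k,\tag{14}$$
where $C$ does not depend on $k$.

Let $J$ be the open diameter of $U$. By the Herglotz representation, a nonnegative harmonic function $\Pi$ on $U$ has a boundary measure on $J$, the vague limit of $\pi^{-1}\Pi(t+i\delta)\,dt$. Pointwise convergence of such functions implies vague convergence of their boundary measures. Hence the boundary measures $\mu_k$ of $\Pi_k$ tend to $C_1\mu$, and (14) becomes
$$\nu\le C\,dt+C(k)\mu+C\mu_k\quad\text{on }J.$$

The event that the only edge at $o$ is an absorber shows that $\operatorname{Im}m_\mu\ge c$ on $U$. Therefore $dt\ll\mu$ on $J$. If $Z\subset J$ is compact and $\mu(Z)=0$, we conclude that
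$$\nu(Z)\le C\limsup_k\mu_k(Z)\le CC_1\mu(Z)=0.$$
By inner regularity, $\nu\ll\mu$ on $J$. Countably many such intervals cover $\Lambda^\circ$, and the remaining points of $\Lambda$ are atoms of $\mu$. ∎

## APPENDIX E: PROOF OF THEOREM 3

Define $U_0=x$, $U_1=\hat Ax$, $U_2=\hat AU_1-\hat Dx$, and
$$U_{k+1}=\hat AU_k-(\hat D-I)U_{k-1}\qquad(k\ge2).$$
On the limiting tree, $U_r(o)$ is the sum of $x$ over the sphere of radius $r$ around $o$.

The identity $ab=((a+b)^2-(a-b)^2)/4$ lets one layer multiply two signals, copy a signal, or apply $\hat S$ to it. Moreover, $\hat A=M^{1/2}\hat SM^{1/2}-\kappa I$, and $\hat A\mathbf 1$ lists the degrees. Each step of the recursion therefore needs $O(1)$ layers of constant width. The best scalar readout has
$$R=\frac{(\mathbb E\,y_oU_r(o))^2}{\mathbb E\,U_r(o)^2}.$$

In the exact regular tree, the labels on the sphere sum to $Q_ry_o$, where
$$\sum_rQ_rt^r=\frac{1-t^2}{1-\lambda_0t+nt^2}.$$
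Thus $c\theta^r\le Q_r\le C\theta^r$, and labels at distance $k$ have correlation between $0$ and $C(\theta/n)^k$. Labels in different blocks are uncorrelated. With $\bar\epsilon=1-\epsilon_1$, this gives
$$\mathbb E\,y_oU_r(o)=\sqrt\gamma\,\bar\epsilon^{\,r}Q_r .$$

Let $\bar d=\bar\epsilon d+\eta$. The feature noise contributes at most $\bar d^{\,r}$ to $\mathbb EU_r(o)^2$. For the label contribution, group the pairs on the sphere by the depth $j$ of their last common ancestor.

Pairs in the root block contribute $\gamma\bar\epsilon^{\,2r-j}t_j$. Here $t_j$ is the corresponding sum in the exact tree, so $\sum_jt_j=Q_r^2$ and $0\le t_j\le Cd^j\theta^{2(r-j)}$.

For pairs in another block, the path to the ancestor uses an added edge. The expected number of such paths is at most $j\eta\bar d^{\,j-1}$, and each contributes at most $C\gamma(\bar\epsilon\theta)^{2(r-j)}$.

Using $\bar\epsilon^{\,-j}-1\le j\epsilon_1\bar\epsilon^{\,-j}$, we find
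$$\frac1R\le1+C(\epsilon_1+\eta)\sum_{j\ge1}jq^j+\frac{Cq^r}\gamma,$$
which is the stated bound.

For ReLU networks, replace $t^2$ by piecewise linear functions with finitely many pieces that converge locally uniformly to it and are bounded in modulus by $1+t^2$. Each is a finite combination of ReLUs, with biases supplied by the constant input. All local moments are finite, so the outputs converge in $L^2$ by dominated convergence. ∎
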